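\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sharp rates for misspecified kernel quadrature\\ with poorly separated points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rate-optimal kernel quadrature for a Sobolev space of order $r$ keeps the optimal rate $n^{-s/d}$ on integrands of lower smoothness $s$, provided its points are well separated. If points may be closer than the natural spacing by a factor $\rho$, existing guarantees lose a factor $\rho^{r-s}$. We determine the true exponent of this loss. Let $\nu=r-d/2$. On $C^s$ it is $(\nu-s)_+$ for general rules. For Bayesian quadrature with a periodic Mat\'ern kernel it is $(\kappa-s)_+$ on $C^s$ and $(\kappa+d/2-s)_+$ on $W_2^s$. Here $\kappa=\nu$ if $d\ge2$ and $\nu\ge1$, and $\kappa=\nu-\dist(\nu,\Z)$ otherwise. Above these critical smoothness levels no separation is needed. Below them we construct designs with optimal fill distance on which Bayesian quadrature attains the worst rate, and can diverge. When $\kappa=\nu$, the exponents are also sharp for the Mat\'ern kernel on $\R^d$.
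\end{abstract}

\section{Introduction}

Many statistical computations require the integral of an expensive function $f$ against a known distribution $P$. A quadrature rule estimates it from $n$ evaluations:
\[
P_nf:=\sum_{i=1}^n w_if(X_i)\approx Pf:=\int f\,dP .
\]
Kernel quadratures choose the weights and points to perform well on a reproducing kernel Hilbert space (RKHS), often a Sobolev space $W_2^r$. The user has to guess $r$, and the integrand may have only $s<r$ derivatives.

Kanagawa, Sriperumbudur and Fukumizu \cite{KSF16} showed that such a wrong guess can be harmless. A rule with the optimal rate $n^{-r/d}$ on $W_2^r$ has the optimal rate $n^{-s/d}$ on $C_0^s\cap W_2^s$ under either of two conditions: $\sum_iw_i^2=O(n^{-1})$ (their Theorem 2), or the points are at mutual distance at least of order $n^{-1/d}$ (their Theorem 3). The second condition is aimed at Bayesian quadrature \cite{Oha91}, whose weights are not controlled in advance.

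If the mutual distances are only at least $n^{-1/d}/\rho$, the guarantee becomes $n^{-s/d}\rho^{r-s}$ \cite{KSF20,WBG21}. According to this bound, any overestimate of the smoothness can be ruinous when some points are close enough. We ask how much of the loss is real. The answer involves the Mat\'ern smoothness parameter $\nu:=r-d/2$ and the number
\begin{equation}\label{eq:kappa}
\kappa:=\begin{cases}\nu&\text{if } d\ge2\text{ and }\nu\ge1,\\ \nu-\dist(\nu,\Z)&\text{if } d=1\text{ or }\nu<1.\end{cases}
\end{equation}

\paragraph{Contributions.}
We prove upper and lower bounds with matching exponents.
\begin{itemize}
\item In Section \ref{sec:general} we show that, for rate-optimal rules and integrands in $C^s$, the order $r$ can be replaced by $\nu$ in the known penalties for close points and for large weights. No further improvement is possible.
\item In Section \ref{sec:bq} we show that for Bayesian quadrature on the torus, $\nu$ can be replaced by $\kappa$. In particular, optimal fill distance alone gives the optimal rate on $C^s$ for $s>\kappa$, and on $W_2^s$ for $s>\kappa+d/2$.
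\item For every $d$ and $r$ we construct designs on which Bayesian quadrature attains these exponents. When $\kappa=\nu$ the construction also works on $\R^d$. In that case the optimal weights can be as fragile as those of any rate-optimal rule.
\end{itemize}
Sections \ref{sec:prelim} and \ref{sec:setting} describe the rules and the problem. Sections \ref{sec:general} and \ref{sec:bq} state the results, and the appendices contain the proofs.

\paragraph{Related work.}
The closest results are Corollaries 7 and 9 of \cite{KSF20}, which extend the two theorems of \cite{KSF16}. The factor $\rho^{r-s}$ also appears in the interpolation estimate of Narcowich, Ward and Wendland \cite{NWW06} and in its extensions to Gaussian process means \cite{Tec20,WBG21}. See \cite{MK26} for a survey of Bayesian quadrature. Recent work on interpolation beyond the native space concerns quasi-uniform points \cite{EVH25} or stronger error norms \cite{HRW26}. Rules with positive weights need no separation \cite{BCC14}, so the effects studied here come from signed weights.

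Karvonen, Kanagawa and S\"arkk\"a \cite{KKS19}, using \cite{DS10}, bounded the Bayesian quadrature weights. In our setting their bound is $\sum_i|w_i|=O(\sqrt n\,\rho^\nu)$. For certain kernels of integer order, the decay estimates of \cite{HNW10} remove the factor $\sqrt n$. We show that the correct power of $\rho$ is $\kappa$.

For $d=1$ and integer $r$, our threshold $\kappa=r-1$ is the one known for spline interpolation on arbitrary meshes \cite{Nor67,Sha01,Vol05}, and we do not claim it as new. Our main tool is the positivity of $(-\Delta)^r$ against a power weight. This method comes from boundary regularity theory, in particular the work of Eilertsen \cite{Eil00,Eil01} and of Mayboroda and Maz'ya \cite{MM14}. We prove the version that we need, without claiming priority for it.

\paragraph{Notation.}
Let $\T^d:=\R^d/\Z^d$ and $x_+:=\max(x,0)$. The space $W_2^s$ is the $L_2$-Sobolev space of real order $s$. The space $C^s$ is the H\"older space for $s\notin\N$, and the space of functions with bounded continuous derivatives up to order $s$ for $s\in\N$. To treat both scales together, we put $F_2^s:=W_2^s$ and $F_\infty^s:=C^s$. Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters, the kernel, $P$, and the constants in the hypotheses. They do not otherwise depend on $n$ or the points.

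\section{Kernel quadratures in Sobolev spaces}\label{sec:prelim}

\subsection{Worst case error and Bayesian quadrature}
For a normed space $F$ of continuous functions, let
\[
e_n(P;F):=\sup_{\|f\|_F\le1}|P_nf-Pf| .
\]
Let $k$ be a kernel with RKHS $\Hk$, and let $X_1,\dots,X_n$ be distinct. \emph{Bayesian quadrature} uses the weights that minimize $e_n(P;\Hk)$. Equivalently, $P_n$ is the orthogonal projection of $P$, in the dual of $\Hk$, onto the span of the $\delta_{X_i}$. If $If$ denotes the interpolant of $f$ from the span of the $k(\cdot,X_i)$, then $P_nf=P(If)$. On $\Hk$, the operator $I$ is an orthogonal projection.

\subsection{Mat\'ern and Korobov kernels}
Fix a real number $r>d/2$. On $\R^d$ we use the Mat\'ern kernel, with Fourier transform $(1+|\xi|^2)^{-r}$. On $\T^d$ we use
\begin{equation}\label{eq:kernel}
k(x,y)=k_0+\sum_{j\in\Z^d\setminus\{0\}}(\tau^2+4\pi^2|j|^2)^{-r}e^{2\pi ij\cdot(x-y)},\qquad k_0>0,\ \tau\ge0 .
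\end{equation}
For $\tau>0$ and $k_0=\tau^{-2r}$ this is a periodized Mat\'ern kernel. For $d=1$, $\tau=0$ and $k_0=(2\pi)^{-2r}$ it is a multiple of the Korobov kernel used in \cite{KSF16}. In all cases $\Hk=W_2^r$ with an equivalent norm.

\section{Setting and objective}\label{sec:setting}

Let $\X$ be $\R^d$ or $\T^d$, and let $P$ have a bounded density. If $\X=\R^d$, we assume that the points and the support of $P$ lie in $[0,1]^d$. The fill distance and the separation radius are
\[
h_n:=\sup_{x\in[0,1]^d}\min_i\dist(x,X_i),\qquad q_n:=\min_{i\ne j}\dist(X_i,X_j).
\]
Throughout, $p\in\{2,\infty\}$ and $d/p<s<r$.

We study sequences of rules that are optimal for the assumed smoothness, but whose points may cluster:
\begin{align}
e_n(P;W_2^r)&=O(n^{-r/d}),\label{eq:opt}\\
q_n&\gtrsim n^{-a}\quad\text{for some }a\ge1/d.\label{eq:sep}
\end{align}
Thus $\rho=n^{a-1/d}$. Bayesian quadrature satisfies \eqref{eq:opt} when $h_n=O(n^{-1/d})$. For $f\in C^s\cap W_2^s$ and $q_n\asymp n^{-a}$, the known guarantee \cite[Corollary 9]{KSF20} is
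\begin{equation}\label{eq:known}
|P_nf-Pf|=O\big(n^{-s/d+(a-1/d)(r-s)}\big).
\end{equation}
Our objective is the smallest number that can replace $r-s$ in \eqref{eq:known}, first for all rules and then for Bayesian quadrature.

\section{Analysis 1: General quadrature rules}\label{sec:general}

The first result uses the fact that $n$ points meet only $O(n)$ cells at any scale, however fine.

\begin{theorem}\label{th:general}
Let $\X$ be $\R^d$ or $\T^d$, and assume \eqref{eq:opt}.
\begin{itemize}
\item[(i)] If \eqref{eq:sep} holds, then $e_n(P;F_p^s)=O\big(n^{-s/d+(a-1/d)(\nu+d/p-s)_+}\big)$.
\item[(ii)] If $\sum_iw_i^2=O(n^{-2c})$ with $c\le1/2$, then $e_n(P;C^s)=O\big(n^{-s/d+(1/2-c)(1-s/\nu)_+}\big)$.
\item[(iii)] If $s>\nu$, then $e_n(P;C^s)=O(n^{-s/d})$ without further assumptions.
\end{itemize}
For the space $C^\nu$, the bounds in (i) and (ii) carry an extra factor $\log n$.
\end{theorem}

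\begin{remark}\label{rem:general}
(a) Under \eqref{eq:opt}, Theorem 2 of \cite{KSF16} has $1-s/r$ where (ii) has $(1-s/\nu)_+$.

(b) The exponents in (i) and (ii) are attained on $\T^d$ for all $d$ and $r$, by adding finite differences to the rectangle rule. See the end of Appendix \ref{app:lower}.
\end{remark}

\section{Analysis 2: Bayesian quadrature}\label{sec:bq}

The weights in Remark \ref{rem:general}(b) are chosen to be bad. For Bayesian quadrature only the points can be chosen, and the answer changes.

\paragraph{Upper bounds.}
Recall $\kappa$ from \eqref{eq:kappa}.

\begin{theorem}\label{th:upper}
Consider Bayesian quadrature on $\T^d$ with the kernel \eqref{eq:kernel}, and assume $h_n=O(n^{-1/d})$.
\begin{itemize}
\item[(i)] If \eqref{eq:sep} holds, then for every $\varepsilon>0$,
\[
\max_i|w_i|=O\big(n^{-1+(a-1/d)\kappa+\varepsilon}\big),\qquad
e_n(P;F_p^s)=O\big(n^{-s/d+(a-1/d)(\kappa+d/p-s)_++\varepsilon}\big).
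\]
\item[(ii)] If $s>\kappa+d/p$, then $e_n(P;F_p^s)=O(n^{-s/d})$, however small $q_n$ is.
\end{itemize}
\end{theorem}

\begin{remark}
Some values of $\kappa$ are
\[
\begin{array}{c|cccccc}
\nu&1/2&3/4&1&3/2&2&5/2\\\hline
d=1&0&1/2&1&1&2&2\\
d\ge2&0&1/2&1&3/2&2&5/2
\end{array}
\]
For $\nu\le1/2$, part (ii) covers all admissible $s$ and $p$, in every dimension.
\end{remark}

\paragraph{Lower bounds.}
None of the exponents in Theorem \ref{th:upper} can be lowered.

\begin{theorem}\label{th:lower}
Let $a>1/d$, and consider Bayesian quadrature in either of the following cases:
\begin{itemize}
\item[(i)] $\X=\T^d$, the kernel is \eqref{eq:kernel}, and $P$ is uniform;
\item[(ii)] $\X=\R^d$, the kernel is the Mat\'ern kernel, $\kappa=\nu$, and $P$ has a density in $C_c^\infty((0,1)^d)$.
\end{itemize}
There are an integer $M$ and designs of size $n=MN^d$, for all large $N\in\N$, such that $h_n=O(n^{-1/d})$, $q_n\asymp n^{-a}$, \eqref{eq:opt} holds, and for all $s$ and $p$,
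\[
\sum_i|w_i|\gtrsim n^{(a-1/d)\kappa},\qquad
e_n(P;F_p^s)\gtrsim n^{-s/d+(a-1/d)(\kappa+d/p-s)_+}.
\]
If $\nu\in\N$, both lower bounds are to be divided by $\log n$.
\end{theorem}

\begin{remark}
(a) By the Banach--Steinhaus theorem, a single integrand attains the lower bound, up to a further factor $\log n$, for infinitely many $n$. Hence for $s<\kappa+d/p$ and large $a$, Bayesian quadrature diverges on some $f\in F_p^s$. On $\R^d$ we may cut $f$ off outside the cube, so for $p=\infty$ and integer $s$ it lies in the class $C_0^s\cap W_2^s$ of \cite{KSF16}.

(b) For example, let $d=2$, $r=3$ and $f\in C^1$. The bound \eqref{eq:known} gives consistency for $a<3/4$. By Theorems \ref{th:general} and \ref{th:lower}, consistency holds for $a<1$ and can fail for every $a>1$.

(c) If $\kappa=\nu$ and $p=2$, then $\kappa+d/p-s=r-s$. So optimality on $W_2^r$ alone does not imply consistency on $W_2^s$ for any $s<r$, even with optimal weights. Since $|P_nf-Pf|\lesssim\|f-If\|_{L_2([0,1]^d)}$, the power of the mesh ratio in the interpolation estimate of \cite{NWW06} is then sharp as well.

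(d) The two cases of \eqref{eq:kappa} have a geometric origin. On a line, a cluster of zeros forces the derivatives of a function to be small, by Rolle's theorem. In the plane, a nearly collinear cluster carries weak information about the transversal derivative, and Bayesian quadrature extracts it with very large weights.
\end{remark}

\section{Conclusions}

We have found the exact exponent with which poor separation degrades rate-optimal kernel quadratures under misspecification. For Bayesian quadrature it depends on the dimension and on the distance from $\nu$ to the integers. Two questions remain open here: whether the factor $n^\varepsilon$ in Theorem \ref{th:upper} can always be removed, and whether the results for $\kappa<\nu$ extend from the torus to domains with boundary.

\appendix

\paragraph{Notation.}
We write $\|f\|_\beta:=\|f\|_{W_2^\beta}$ and $|f|_\beta:=\|(-\Delta)^{\beta/2}f\|_{L_2}$. The bracket $\langle\cdot,\cdot\rangle$ extends the $L_2(\R^d)$ pairing, and $B_\delta$ is the closed ball of radius $\delta$ about $0$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\chi_\delta(x):=\chi(|x|/\delta)$.

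For functions supported in a ball of radius at most $1/4$, the Sobolev norms on $\T^d$ and $\R^d$ are equivalent, and we do not distinguish them. If $f$ is supported in $B_\delta$ with $\delta\lesssim1$, then the Poincar\'e inequality, Sobolev embedding and scaling give
\begin{equation}\label{eq:scale}
\|f\|_\beta\asymp|f|_\beta\quad(\beta>0),\qquad\|\partial^\alpha f\|_{L_\infty}\lesssim\delta^{\nu-|\alpha|}|f|_r\quad(|\alpha|<\nu).
\end{equation}
For $b\in\R^n$ and $0<q\le q_n$, let $g_b:=\sum_ib_i\chi_{q/5}(\cdot-X_i)$. Then
\begin{equation}\label{eq:bumps}
g_b(X_i)=b_i,\qquad|Pg_b|\lesssim q^d\|b\|_{\ell_1},\qquad\|g_b\|_{F_p^\beta}\lesssim q^{d/p-\beta}\|b\|_{\ell_p}\quad(\beta\ge0).
\end{equation}
The last bound follows from disjointness of the supports for integer $\beta$, and then by interpolation for other $\beta$.

\section{Proof of Theorem \ref{th:general}}\label{app:general}

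We use compactly supported orthonormal wavelets of regularity greater than $r$, periodized if $\X=\T^d$ \cite{Mey92}. We normalize them in $L_\infty$ and include the scaling functions in level $j=0$. Each $\psi_{j\lambda}$ is supported in a ball of radius $O(2^{-j})$, and the supports at one level have bounded overlap. If $\|f\|_{F_p^s}\le1$, then $f=\sum_{j\ge0}f_j$ uniformly, where $f_j=\sum_\lambda\theta_{j\lambda}\psi_{j\lambda}$. Moreover,
\begin{equation}\label{eq:wav}
\|(\theta_{j\lambda})_\lambda\|_{\ell_p}\lesssim2^{-j(s-d/p)},\qquad
\Big\|\sum_\lambda b_\lambda\psi_{j\lambda}\Big\|_r\lesssim2^{j\nu}\|b\|_{\ell_2}\quad\text{for all }b .
\end{equation}
Any subsum $f_j'$ of $f_j$ therefore satisfies $|Pf_j'|\lesssim\|f_j'\|_{L_p}\lesssim2^{-js}$.

\begin{proof}
Put $h:=n^{-1/d}$. Let $\rho:=n^{a-1/d}$ in case (i), and $\rho:=n^{(1/2-c)/\nu}$ in case (ii). Then
\begin{equation}\label{eq:w2}
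\|w\|_{\ell_2}\lesssim n^{-1/2}\rho^\nu .
\end{equation}
In case (ii) this is the hypothesis. In case (i) it follows from \eqref{eq:opt} and \eqref{eq:bumps} with $q\asymp h/\rho$, which give
$\|w\|_{\ell_2}^2=P_ng_w\lesssim(q^dn^{1/2}+h^rq^{-\nu})\|w\|_{\ell_2}$.

For $\|f\|_{F_p^s}\le1$, split the error by levels:
\begin{equation}\label{eq:split}
|P_nf-Pf|\le\underbrace{\sum_{2^jh\le1}|P_nf_j-Pf_j|+\sum_{2^jh>1}|Pf_j|}_{(A)}
+\underbrace{\sum_{1<2^jh\le\rho}|P_nf_j|}_{(B)}+\underbrace{\sum_{2^jh>\rho}|P_nf_j|}_{(C)} .
\end{equation}

\emph{Term $(A)$.} Only $O(2^{jd})$ wavelets of level $j$ meet $[0,1]^d$. So \eqref{eq:opt}, \eqref{eq:wav} and H\"older's inequality give $|P_nf_j-Pf_j|\lesssim h^r2^{j(r-s)}$. Hence $(A)\lesssim h^s$.

\emph{Term $(B)$.} Let $f_j'$ be the subsum over the $O(n)$ wavelets whose support contains some $X_i$. For every $j$ with $2^jh>1$,
\begin{equation}\label{eq:B}
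|P_nf_j|=|P_nf_j'|\lesssim2^{-js}+h^r2^{j\nu}n^{1/2-1/p}2^{-j(s-d/p)}\lesssim h^s(2^jh)^{\nu+d/p-s}.
\end{equation}

\emph{Term $(C)$.} For $2^jh>\rho$ we have $\|(f_j(X_i))_i\|_{\ell_p}\lesssim2^{-j(s-d/p)}$. This is immediate for $p=\infty$. If $p=2$ we are in case (i), where each support at such a level contains $O(1)$ points. By \eqref{eq:w2},
\begin{equation}\label{eq:C}
|P_nf_j|\lesssim\|w\|_{\ell_2}\,n^{1/2-1/p}2^{-j(s-d/p)}\lesssim h^s\rho^\nu(2^jh)^{d/p-s}.
\end{equation}

Summing gives $h^s\rho^{(\nu+d/p-s)_+}$, with an extra factor $1+\log\rho$ if $s=\nu+d/p$. This proves (i) and (ii). For (iii), omit $(C)$ and sum \eqref{eq:B} over all $j$ with $2^jh>1$. That estimate did not use \eqref{eq:w2}.
\end{proof}

\section{Proof of Theorem \ref{th:upper}}

\subsection{Weighted positivity}

Call a function $v$ \emph{flat} if $\partial^\alpha v(0)=0$ for all $|\alpha|<\nu$.

\begin{lemma}\label{lem:pos}
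Let $0\le\gamma<\dist(\nu,\Z)$. Let $v\in W_2^{r+\gamma}(\R^d)$ be real, flat and supported in $B_2$. Then $v^\sharp:=|x|^{-2\gamma}v$ is a flat element of $W_2^{r-\gamma}$, and
\[
\|v^\sharp\|_{r-\gamma}^2+\sup_{0<\delta\le1}\delta^{-2\gamma}\|\chi_\delta v\|_r^2\lesssim\langle(-\Delta)^rv,v^\sharp\rangle .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the symbol.} Let $Y$ be a spherical harmonic of degree $\ell$, with $\ell\in\{0,1\}$ if $d=1$. The Fourier transform of $|x|^zY(x/|x|)$ is $c_\ell(z)|\xi|^{-z-d}Y(\xi/|\xi|)$, where
\[
c_\ell(z)=i^{-\ell}\pi^{d/2}2^{z+d}\,\Gamma\big(\tfrac{\ell+d+z}2\big)\big/\Gamma\big(\tfrac{\ell-z}2\big);
\]
see \cite[Chapter IV, Theorem 4.1]{SW71}. Apply this with exponents $z$ and $z-2r$, continuing analytically. For $-d<\operatorname{Re}z<2r$ we obtain, as distributions on $\R^d\setminus\{0\}$,
\begin{equation}\label{eq:mellin}
(-\Delta)^r\big(|x|^zY\big)=M_\ell(z-\nu)|x|^{z-2r}Y,\qquad
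M_\ell(\zeta):=4^r\frac{\Gamma(\frac{\ell+d+\nu+\zeta}2)\Gamma(\frac{\ell+d+\nu-\zeta}2)}{\Gamma(\frac{\ell-\nu+\zeta}2)\Gamma(\frac{\ell-\nu-\zeta}2)} .
\end{equation}
We claim that, uniformly in $\ell$ and $y\in\R$,
\begin{equation}\label{eq:sector}
\operatorname{Re}M_\ell(\gamma+iy)\asymp(1+\ell^2+y^2)^r .
\end{equation}
There are no zeros or poles on this line, so Stirling's formula gives $|M_\ell(\gamma+iy)|\asymp(1+\ell^2+y^2)^r$. It remains to bound the argument. We have $M_\ell(0)>0$, and Euler's product for $\Gamma$ gives
\[
M_\ell(\zeta)=M_\ell(0)\prod_{j\ge0}\frac{1-\zeta^2/A_j^2}{1-\zeta^2/\tilde A_j^2},\qquad A_j:=|\ell-\nu+2j|,\quad\tilde A_j:=\ell+d+\nu+2j .
\]
By symmetry and continuity we may assume $y>0$. Let $\Omega$ be the measure $y\,dx/(x^2+y^2)$ on $(0,\infty)$, which has mass $\pi/2$. For $A>\gamma$,
\[
\arg\big(A^2-(\gamma+iy)^2\big)=\arctan\frac y{A+\gamma}-\arctan\frac y{A-\gamma}=-\Omega\big((A-\gamma,A+\gamma)\big).
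\]
For $i\ne j$, the distance $|A_i-A_j|$ is either $2|i-j|$ or $2|\ell+i+j-\nu|$, so it exceeds $2\gamma$. The intervals $(A_j-\gamma,A_j+\gamma)$ are therefore disjoint, and so are those around the $\tilde A_j$. If $J$ and $\tilde J$ are the two unions, then $\arg M_\ell(\gamma+iy)=\Omega(\tilde J)-\Omega(J)$.

Put $\eta:=\dist(\nu,\Z)-\gamma>0$. Both unions avoid the set $\bigcup_{l\ge0}(l,l+\eta)$. This set has measure at least $\eta\pi/2$, because the density of $\Omega$ is decreasing. Hence $|\arg M_\ell(\gamma+iy)|\le(1-\eta)\pi/2$, which proves \eqref{eq:sector}.

\emph{Step 2: smooth functions.} Suppose first that $v$ is smooth, with compact support in $B_4\setminus\{0\}$. On the cylinder $\R\times S^{d-1}$, define $g(\sigma,\vartheta):=e^{-(\nu+\gamma)\sigma}v(e^\sigma\vartheta)$. Let $\hat g_\ell(y)$ be the Fourier transform in $\sigma$ of its component of degree $\ell$. The Sobolev norms on the cylinder are
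\[
[g]_\beta^2:=\sum_\ell\int(1+\ell^2+y^2)^\beta\|\hat g_\ell(y)\|_{L_2(S^{d-1})}^2\,dy .
\]
Fourier inversion writes $v$ as a superposition of the functions $|x|^{\nu+\gamma+iy}\hat g_\ell(y)$. Pair it with $(-\Delta)^rv^\sharp$ and apply \eqref{eq:mellin}. Fubini's theorem applies because $\hat g_\ell(y)$ decays rapidly and $(-\Delta)^rv^\sharp=O((1+|x|)^{-d-2r})$. Since $2\nu+d=2r$, the real powers of $|x|$ cancel, and
\begin{equation}\label{eq:cyl}
\langle(-\Delta)^rv,v^\sharp\rangle=\frac1{2\pi}\sum_\ell\int\operatorname{Re}M_\ell(\gamma+iy)\,\|\hat g_\ell(y)\|_{L_2(S^{d-1})}^2\,dy\asymp[g]_r^2 .
\end{equation}
The numbers $\nu\pm\gamma$ are positive and are not integers. We may thus apply \eqref{eq:cyl} to $v^\sharp$, $v$ and $\chi_\delta v$, with $(r,\gamma)$ replaced by $(r-\gamma,0)$, $(r+\gamma,0)$ and $(r,0)$ respectively. With \eqref{eq:scale}, this gives
\[
\|v^\sharp\|_{r-\gamma}\asymp[g]_{r-\gamma},\qquad\|v\|_{r+\gamma}\asymp[g]_{r+\gamma},\qquad
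\|\chi_\delta v\|_r\asymp[\chi(e^\sigma/\delta)e^{\gamma\sigma}g]_r\lesssim\delta^\gamma[g]_r .
\]
The last inequality holds because $\delta^{-\gamma}\chi(e^\sigma/\delta)e^{\gamma\sigma}$ is a translate of a fixed function that is bounded with all its derivatives. This proves the asserted inequality for smooth $v$. It also shows that $\|v^\sharp\|_{r-\gamma}\lesssim\|v\|_{r+\gamma}$.

\emph{Step 3: approximation.} An element of $W_2^{-r-\gamma}$ that annihilates $C_c^\infty(\R^d\setminus\{0\})$ is a combination of the $\partial^\alpha\delta_0$ with $|\alpha|<\nu+\gamma$, that is, with $|\alpha|<\nu$. By the Hahn--Banach theorem and multiplication by $\chi_2$, every $v$ in the statement is a $W_2^{r+\gamma}$-limit of functions $v_l$ as in Step 2. Then $v_l^\sharp\to v^\sharp$ in $W_2^{r-\gamma}\subset C^{\lfloor\nu\rfloor}$. So $v^\sharp$ is flat, and the inequality passes to the limit.
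\end{proof}

\subsection{Three auxiliary estimates}

Part (c) below is a version of the zeros lemma of \cite{NWW05}.

\begin{lemma}\label{lem:tools}
Let $L=(\tau_0^2-\Delta)^r$ on $\R^d$. The following hold uniformly in $\tau_0\in[0,1]$.
\begin{itemize}
\item[(a)] Away from the origin, the convolution kernel of $L$ is $O(|x|^{-d-2r})$.
\item[(b)] For fixed $\omega\in C_c^\infty$ and all $R\ge1$, the commutator satisfies $\|[L,\omega(\cdot/R)]f\|_{-r}\lesssim R^{-1}\|f\|_{r-1}$.
\item[(c)] If $V\in W_2^r$ has a zero in every closed unit ball, then $\|V\|_r^2\lesssim\langle LV,V\rangle$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $x\ne0$ the kernel vanishes if $r\in\N$. Otherwise it equals
\[
\frac1{\Gamma(-r)}\int_0^\infty e^{-\tau_0^2t}(4\pi t)^{-d/2}e^{-|x|^2/(4t)}\,t^{-r-1}\,dt ,
\]
and we bound $e^{-\tau_0^2t}$ by one.

(b) Since $r>1/2$, the mean value theorem and Peetre's inequality give
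\[
\big|(\tau_0^2+|\xi|^2)^r-(\tau_0^2+|\xi'|^2)^r\big|\lesssim|\xi-\xi'|(1+|\xi-\xi'|)^r(1+|\xi|)^r(1+|\xi'|)^{r-1}.
\]
By Young's inequality, the norm of the commutator is at most a constant times $\int|\xi|(1+|\xi|)^rR^d|\hat\omega(R\xi)|\,d\xi\lesssim R^{-1}$.

(c) Tile $\R^d$ by closed cubes $K$ of side $2$. The localized Sobolev embedding reads $\sum_K\sup_K|g|^2\lesssim\|g\|_r^2$. Split $V=V_0+V_1$ into frequencies below and above $\eta\le1$. Each cube contains a zero of $V$, so $\sup_K|V|\lesssim\sup_K|\nabla V_0|+\sup_K|V_1|$. Therefore
\[
\|V\|_{L_2}\lesssim\|\nabla V_0\|_r+\|V_1\|_r\lesssim\eta\|V\|_{L_2}+\eta^{-r}|V|_r .
\]
Choose $\eta$ small and use $|V|_r^2\le\langle LV,V\rangle$.
\end{proof}

\subsection{Bayesian quadrature on functions with small support}

\begin{lemma}\label{lem:local}
Let $\gamma=0$ or $0<\gamma<\nu-\kappa$. There is $h_0>0$ such that Bayesian quadrature on $\T^d$ has the following properties whenever $h_n\le h\le h_0$. First, $e_n(P;W_2^r)\lesssim h^r$. Second, for every $\psi\in W_2^r$ supported in a ball of radius $\delta\le h$,
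\begin{equation}\label{eq:local}
|P_n\psi|\lesssim h^{d+\nu}(\delta/h)^\gamma\|\psi\|_r .
\end{equation}
The constants do not depend on the number of points or on their separation.
\end{lemma}

\begin{proof}
Translate so that the ball is $B_\delta$, and put $m:=\lceil\nu\rceil$. If $\gamma=0$, let $Q:=P_n$. If $\gamma>0$, let $Q$ be the optimal rule that may also use derivatives at the origin. That is, $Q$ is the projection of $P$, in the dual of $\Hk$, onto the span of the $\delta_{X_i}$ and the $\partial^\alpha\delta_0$ with $|\alpha|<\nu$.

Let $u\in\Hk$ represent $P-Q$. Then $u(X_i)=0$ for all $i$. If $\gamma>0$, then $u$ is flat. In that case $\lfloor\nu\rfloor<\nu-\gamma$, so $Q\in W_2^{-r+\gamma}$ and $u\in W_2^{r+\gamma}$. Comparing Fourier coefficients gives
\[
(\tau^2-\Delta)^ru=F_0-Q,\qquad F_0:=\frac{dP}{dx}+(\tau^{2r}-k_0^{-1})\hat u(0).
\]
Here $\|F_0\|_{L_\infty}\lesssim1$, since $\|u\|_\Hk$ is at most the dual norm of $P$.

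Regard $u$ and $Q$ as periodic on $\R^d$, and rescale:
\[
U(x):=h^{-2r}u(hx),\qquad L:=(\tau^2h^2-\Delta)^r,\qquad\mu(\varphi):=h^{-d}Q(\varphi(\cdot/h)).
\]
Then $LU=F-\mu$ with $\|F\|_{L_\infty}\lesssim1$. Moreover, $U$ has a zero in every closed unit ball, and $\mu(\varphi U)=0$ for all $\varphi\in C_c^\infty$.

\emph{Step 1: a uniform bound at unit scale.} For $R\ge1$, let $E:=\sup_z\|\chi_R(\cdot-z)U\|_r$, which is finite by periodicity. We estimate $V:=\chi_RU$; other centers are treated identically. We have
\[
\langle LV,V\rangle=\underbrace{\langle LU,\chi_RV\rangle}_{(A)}+\underbrace{\langle[L,\chi_R](\chi_{4R}U),V\rangle}_{(B)}-\underbrace{\langle L((1-\chi_{4R})U),\chi_RV\rangle}_{(C)} .
\]
First, $|(A)|=|\int F\chi_RV|\lesssim R^{d/2}E$. Next, a partition of unity at scale $R$ gives $\|\chi_{4R}U\|_r\lesssim E$, so $|(B)|\lesssim R^{-1}E^2$ by Lemma \ref{lem:tools}(b). Finally, the integral of $|U|$ over any ball of radius $R$ is $O(R^{d/2}E)$. Lemma \ref{lem:tools}(a) therefore gives
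\[
|(C)|\lesssim R^{d/2}E\int_{|x|\ge4R}|U(x)||x|^{-d-2r}\,dx\lesssim R^{-2r}E^2\le R^{-1}E^2 .
\]
By Lemma \ref{lem:tools}(c), $E^2\lesssim R^{d/2}E+R^{-1}E^2$, with a constant independent of $R$. Fixing $R$ large, we get $E\lesssim1$. Consequently
\begin{equation}\label{eq:unit}
\|U\|_{L_\infty}\lesssim1,\qquad\|\chi_{8m}U\|_r\lesssim1 .
\end{equation}
Splitting $U$ with $\chi_4$ and using Lemma \ref{lem:tools}(a) again, we also get
\begin{equation}\label{eq:unit2}
|\langle LU,\varphi\rangle|+|\langle L((1-\chi_1)U),\varphi\rangle|\lesssim\|\varphi\|_r\qquad\text{if }\operatorname{supp}\varphi\subset B_2 .
\end{equation}

For $\gamma=0$ this finishes the proof. Indeed, $e_n(P;\Hk)^2=Pu\lesssim h^{2r}$, and
\[
|P_n\psi|=h^d|\mu(\psi(h\,\cdot))|\lesssim h^d|\psi(h\,\cdot)|_r=h^{d+\nu}|\psi|_r .
\]
From now on $\gamma>0$. By \eqref{eq:kappa}, we then have $\gamma<\dist(\nu,\Z)$, and either $d=1$ or $m=1$.

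\emph{Step 2: decay at the origin.} We apply Lemma \ref{lem:pos} to $v:=\chi_1U$. Write
\[
\langle(-\Delta)^rv,v^\sharp\rangle=\langle((-\Delta)^r-L)v,v^\sharp\rangle+\langle LU,v^\sharp\rangle-\langle L((1-\chi_1)U),v^\sharp\rangle .
\]
The symbol of $(-\Delta)^r-L$ is $O((1+|\xi|)^{2r-1})$, so the first term is $O(\|v\|_r\|v^\sharp\|_{r-1})$. The function $v^\sharp$ is flat and vanishes at the rescaled points. Hence $\mu(v^\sharp)=0$, and the second term equals $\int Fv^\sharp$.

In the third term, split $v^\sharp=\chi_{1/4}v^\sharp+(1-\chi_{1/4})v^\sharp$. The first part contributes $O(\|v^\sharp\|_{L_1})$, by Lemma \ref{lem:tools}(a) and \eqref{eq:unit}. The second part is $U$ times a fixed smooth function supported in $B_2$, so it contributes $O(1)$ by \eqref{eq:unit2}. Altogether,
\[
\langle(-\Delta)^rv,v^\sharp\rangle\lesssim1+\|v^\sharp\|_{r-\gamma}.
\]
By Lemma \ref{lem:pos}, the left side is finite and dominates $\|v^\sharp\|_{r-\gamma}^2$. It is therefore $O(1)$. We conclude that
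\begin{equation}\label{eq:decay}
\|\chi_\eta U\|_r\lesssim\eta^\gamma\quad(0<\eta\le8m),\qquad|U(x)|\lesssim|x|^{\nu+\gamma}\quad(x\in\R^d).
\end{equation}
For $\eta,|x|\le1/2$ these bounds follow from Lemma \ref{lem:pos} and \eqref{eq:scale}. Otherwise they follow from \eqref{eq:unit}.

\emph{Step 3: the estimate for $Q$.} Let $\varphi\in W_2^r$ be supported in $B_\eta$ with $\eta\le4m$. By \eqref{eq:scale}, $\|\varphi\|_{L_1}\lesssim\eta^{d+\nu}|\varphi|_r$. Use $\mu=F-L(\chi_{2\eta}U)-L((1-\chi_{2\eta})U)$, together with \eqref{eq:decay} and Lemma \ref{lem:tools}(a). Since $d+2\nu=2r$, we get
\[
|\mu(\varphi)|\lesssim\Big(\eta^{d+\nu}+\eta^\gamma+\eta^{d+\nu}\int_{|x|\ge2\eta}|x|^{\nu+\gamma-d-2r}dx\Big)|\varphi|_r\lesssim\eta^\gamma|\varphi|_r .
\]
After scaling back, \eqref{eq:local} holds with $Q$ in place of $P_n$, for all functions supported in $B_\delta$ and all $\delta\le4mh$.

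\emph{Step 4: balls that contain $m$ points.} Suppose that $\delta\le2mh$ and that $B_\delta$ contains at least $m$ of the $X_i$. The rule $Q$ is exact on each $k(\cdot,X_i)$, because $u(X_i)=0$. Also, $I\psi$ vanishes at all $X_i$ outside $B_\delta$. Hence
\[
P_n\psi=P(I\psi)=Q(I\psi)=Q(\chi_\delta I\psi).
\]
By Step 3, it suffices to show that $\|\chi_\delta f\|_r\lesssim\|\psi\|_r$ for $f:=I\psi-\psi$.

We have $\|f\|_r\lesssim\|\psi\|_r$, and $f$ has $m$ zeros in $B_\delta$. Every derivative of $f$ of order less than $m$ thus has a zero in $B_\delta$. This is trivial for $m=1$ and is Rolle's theorem for $d=1$. Starting from the embedding $W_2^r\subset C^\nu$ and descending in the order, we get
\[
\sup_{B_\delta}|\partial^\alpha f|\lesssim\delta^{\nu-|\alpha|}\|f\|_r\qquad(|\alpha|<m).
\]
So the Taylor polynomial $T$ of $f$ at $0$ of degree $m-1$ satisfies $\|\chi_\delta T\|_r\lesssim\|f\|_r$. Lemma \ref{lem:pos} with $\gamma=0$, applied to the flat function $\chi_1(f-T)$, gives $\|\chi_\delta(f-T)\|_r\lesssim\|f\|_r$. This proves \eqref{eq:local} for such balls.

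\emph{Step 5: other balls.} Let $\delta_*$ be the least radius for which $B_{\delta_*}$ contains at least $m$ points. Then $\delta_*\le2mh$. If $\delta\ge\delta_*/2$, apply Step 4 with the radius $\max(\delta,\delta_*)$.

Now let $\delta<\delta_*/2$. If $m=1$, then $P_n\psi=0$. Otherwise $d=1$. Let $\Theta$ be the Lagrange polynomial of $\psi$ at the at most $m-1$ points in $(-\delta_*,\delta_*)$, with $\Theta=0$ if there are none. The function $\psi_*:=\chi_{\delta_*/2}\Theta$ agrees with $\psi$ at every $X_i$. By \eqref{eq:scale}, divided differences of $\psi$ of order $l\le m-2$ are $O(\delta^{\nu-l}\|\psi\|_r)$. Newton's formula then gives
\[
\|\psi_*\|_r\lesssim\sum_{l=0}^{m-2}(\delta/\delta_*)^{\nu-l}\|\psi\|_r\lesssim(\delta/\delta_*)^\gamma\|\psi\|_r .
\]
Step 4, applied to $\psi_*$ and $\delta_*$, yields \eqref{eq:local}.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

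\begin{proof}
Put $h:=n^{-1/d}$ and, for (i), $\rho:=n^{a-1/d}$. Apply Lemma \ref{lem:local} with a sufficiently large constant multiple of $h$. It gives \eqref{eq:opt}, so $(A)\lesssim h^s$ in \eqref{eq:split}.

For $2^jh>1$, \eqref{eq:local} gives $|P_n\psi_{j\lambda}|\lesssim h^d(2^jh)^{\nu-\gamma}$. Only $O(n)$ of these numbers are nonzero at each level, so
\begin{equation}\label{eq:B2}
|P_nf_j|\lesssim h^d(2^jh)^{\nu-\gamma}n^{1-1/p}2^{-j(s-d/p)}=h^s(2^jh)^{\nu-\gamma+d/p-s}.
\end{equation}
Under \eqref{eq:sep}, apply \eqref{eq:local} to $\chi_{q/5}(\cdot-X_i)$ with $q\asymp h/\rho$ and $q\le q_n$. This gives $|w_i|\lesssim n^{-1}\rho^{\nu-\gamma}$. Hence \eqref{eq:C} holds with $\nu-\gamma$ in place of $\nu$.

We may take $\nu-\gamma$ arbitrarily close to $\kappa$, so summing as in Appendix \ref{app:general} proves (i). For (ii), choose $\gamma$ with $s>\nu-\gamma+d/p$, and sum \eqref{eq:B2} over all $j$ with $2^jh>1$.
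\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

\begin{proof}
Put $t:=N^{1-ad}$, so that $t\to0$ and $t^{-1}\asymp n^{a-1/d}$. Let $\mathbf e_1,\mathbf e_2$ be coordinate vectors. The design is
\[
\big\{(z+y)/N:\ z\in\{0,\dots,N-1\}^d,\ y\in Y\big\},
\]
where the pattern $Y\subset\T^d$ has a fixed size $M$, contains $0$ and $t\mathbf e_1$, and has minimal distance $t$. Thus $h_n\lesssim n^{-1/d}$ and $q_n=t/N\asymp n^{-a}$. On the torus, \eqref{eq:opt} follows from Lemma \ref{lem:local}.

\emph{Step 1: reduction to one cell.} Consider case (i). By uniqueness, the optimal weights are invariant under shifts by $\Z^d/N$. They therefore have the form $N^{-d}S(\{y\})$ for a signed measure $S$ on $Y$. For any such weights,
\begin{equation}\label{eq:cell}
N^{2r}e_n(P;\Hk)^2=k_0N^{2r}(1-\hat S(0))^2+\En_N(S),\qquad
\En_N(S):=\sum_{j\ne0}\frac{|\hat S(j)|^2}{(\tau^2N^{-2}+4\pi^2|j|^2)^r}.
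\end{equation}
We use the same symbol for the associated bilinear form, and write $\En_\infty$ for the limit as $N\to\infty$.

Let $S_Y$ minimize $\En_N$ among signed measures on $Y$ of total mass one. The minimizer of \eqref{eq:cell} is $S_Y/(1+\En_N(S_Y)/(k_0N^{2r}))$. Since $\En_N(S_Y)\le\En_\infty(\delta_0)<\infty$, it equals $(1+o(1))S_Y$. In particular $\sum_i|w_i|\gtrsim1$. For $\nu\le1/2$ this is the required weight bound, and we take $Y=\{0,t\mathbf e_1\}$. In Steps 2--4 we assume $\nu>1/2$.

Suppose that $Y=Y'\cup\{y_*\}$ with $y_*\notin Y'$. Let $g_N$ be the potential of $S_{Y'}$, defined by $g_N(x):=\En_N(S_{Y'},\delta_x)$. For every measure $D$ on $Y$ with total mass zero and $D(\{y_*\})=1$,
\begin{equation}\label{eq:add}
|S_Y(\{y_*\})|\ge|D(g_N)|/\En_N(D).
\end{equation}
To see this, let $D^\perp$ be $D$ minus its projection onto the measures of mass zero on $Y'$. Since $S_{Y'}$ is orthogonal to those measures, $S_Y=S_{Y'}-D(g_N)D^\perp/\En_N(D^\perp)$. Now use $\En_N(D^\perp)\le\En_N(D)$.

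\emph{Step 2: the base pattern and its limit.} We choose an integer $m\ge1$ and a derivative $\partial_*$ as follows.
\begin{itemize}
\item[(I)] If $d=1$, $\nu<1$ or $\nu\in\N$, let $m-\frac12<\nu\le m+\frac12$ and $\partial_*:=\partial_1^m$. Here $\kappa=\nu-|\nu-m|$.
\item[(II)] Otherwise $d\ge2$, $\nu>1$ and $\nu\notin\N$. Let $m:=\lceil\nu\rceil$ and $\partial_*:=\partial_2$. Here $\kappa=\nu$.
\end{itemize}
If $l_*$ is the order of $\partial_*$, then in both cases
\begin{equation}\label{eq:orders}
m-1<\nu,\qquad m-1+l_*<2\nu .
\end{equation}
Let $Y':=\{0,t\mathbf e_1,\dots,(m-1)t\mathbf e_1\}\cup\{y\}$. The point $y\ne0$ does not depend on $N$, and will be chosen or omitted in Step 3. Define the finite differences
\[
D_l:=\sum_{i=0}^l(-1)^{l-i}\binom li\delta_{it\mathbf e_1},\qquad\text{so that}\qquad|\hat D_l(j)|=|2\sin\pi tj_1|^l .
\]
The measures of mass zero on $Y'$ are spanned by $\delta_y-\delta_0$ and the $t^{-l}D_l$ with $1\le l<m$. Their limits are $\delta_y-\delta_0$ and $(-1)^l\partial_1^l\delta_0$, which are linearly independent. By \eqref{eq:orders} and dominated convergence, the Gram matrix converges to the invertible $\En_\infty$-Gram matrix of these limits. The inner products with $\delta_0$ converge as well.

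The measure $S_{Y'}$ is $\delta_0$ minus its projection onto this span, so its coefficients converge. Thus each Fourier coefficient $\hat g_N(j)$ converges, and $|\hat g_N(j)|\lesssim|j|^{m-1-2r}$. By \eqref{eq:orders}, $g_N$ converges in $C^{l_*}$ to a function $g$.

\emph{Step 3: we can arrange that $\partial_*g(0)\ne0$.} Let $G(x):=\sum_{j\ne0}(2\pi|j|)^{-2r}e^{2\pi ij\cdot x}$. Let $\Pi_0$ be the $\En_\infty$-projection onto the span of the $\partial_1^l\delta_0$ with $1\le l<m$. Put
\[
g^\circ:=G*(\delta_0-\Pi_0\delta_0),\qquad T_y:=(\delta_y-\delta_0)-\Pi_0(\delta_y-\delta_0).
\]
If $y$ is omitted, then $g=g^\circ$, and we do this when $\partial_*g^\circ(0)\ne0$. Otherwise we include $y$. The update formula of Step 1 then gives
\[
\partial_*g(0)=-\frac{(g^\circ(y)-g^\circ(0))\,H(y)}{\En_\infty(T_y)},\qquad H(y):=\partial_*(G*T_y)(0).
\]
Solving the normal equations for $\Pi_0$ shows that, for some constants $b_l$ and $b_l'$,
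\[
H=\pm\partial_*G+\sum_{1\le l<m}b_l\partial_1^lG+b_0,\qquad g^\circ=G+\sum_{1\le l<m}b_l'\partial_1^lG .
\]
All derivatives of $G$ used here are continuous, by \eqref{eq:orders}. For each of the two functions, the Fourier coefficient at $j\ne0$ is $\hat G(j)$ times a nonzero polynomial in $j$. So neither function is constant.

The representation $G=\Gamma(r)^{-1}\int_0^\infty\sigma^{r-1}(e^{\sigma\Delta}\delta_0-1)\,d\sigma$ shows that $G$ is real analytic on the connected set $\T^d\setminus\{0\}$. Hence the product $(g^\circ(y)-g^\circ(0))H(y)$ does not vanish identically there. We fix $y$ where it is nonzero.

\emph{Step 4: the last point.} We have
\[
\En_N(D_m)\lesssim\sum_{j\ne0}|j|^{-2r}\min(1,t|j|)^{2m}\lesssim t^{2\min(m,\nu)},
\]
with an extra factor $\log(1/t)$ if $m=\nu$.

In case (I), take $y_*:=mt\mathbf e_1$ and $D:=D_m$. Convergence in $C^m$ gives $D(g_N)=t^m(\partial_1^mg(0)+o(1))$. By \eqref{eq:add},
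\[
|S_Y(\{y_*\})|\gtrsim t^{m-2\min(m,\nu)}=t^{-\kappa},
\]
divided by $\log(1/t)$ if $\nu\in\N$.

In case (II), we move the last point slightly off the line. Put
\[
y_\pm:=mt\mathbf e_1\pm t^\nu\mathbf e_2,\qquad D_\pm:=D_m+\delta_{y_\pm}-\delta_{mt\mathbf e_1}.
\]
Since $\nu>1$, we have $\En_N(\delta_x-\delta_{x'})\lesssim|x-x'|^2$, and so $\En_N(D_\pm)\lesssim t^{2\nu}$. Convergence in $C^1$ gives
\[
D_+(g_N)-D_-(g_N)=2t^\nu(\partial_2g(0)+o(1)).
\]
So $|D_\pm(g_N)|\gtrsim t^\nu$ for at least one sign, and we take the corresponding point as $y_*$. By \eqref{eq:add}, $|S_Y(\{y_*\})|\gtrsim t^{-\nu}=t^{-\kappa}$. This proves the weight bound on the torus.

\emph{Step 5: transfer to $\R^d$.} Let $\kappa=\nu$, which implies $r>1$, and let $\omega$ be the density of $P$. Take the design above for $\tau=k_0=1$, with representatives in $[0,1)^d$. Let $\mu$ be the periodic extension of the torus rule, and let $u$ be the periodic extension of the representer of its error.

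With $L=(1-\Delta)^r$ we have $Lu=1-\mu$, and $u$ vanishes at the points. On the torus, $\|u\|_r\lesssim N^{-r}$ and $|\hat u(0)|\lesssim N^{-2r}$. All frequencies of $u$ lie in $N\Z^d$, so $\|u\|_{r-1}\lesssim N^{-r-1}$. On $\R^d$,
\[
\omega-\omega\mu=L(\omega u)-K,\qquad K:=[L,\omega](\chi_{2d}u)-\omega L((1-\chi_{2d})u).
\]
Lemma \ref{lem:tools}(a) and (b) give $\|K\|_{-r}\lesssim N^{-r-1}$. So the rule $\omega\mu$ satisfies \eqref{eq:opt}, and hence so does Bayesian quadrature.

Let $\Pi$ be the orthogonal projection in the dual of the Mat\'ern RKHS onto the span of the $\delta_{X_i}$. Then $\Pi\omega=P_n$ and $\Pi(\omega\mu)=\omega\mu$. Also $\Pi L(\omega u)=0$, because $\omega u$ vanishes at the points. Therefore
\[
P_n-\omega\mu=-\Pi K=:\sum_ib_i\delta_{X_i}.
\]
Testing against $g_b$ from \eqref{eq:bumps} gives $\|b\|_{\ell_2}\lesssim q_n^{-\nu}N^{-r-1}$, and so $\|b\|_{\ell_1}\lesssim t^{-\nu}/N$. On the other hand, the total variation of $\omega\mu$ is at least
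\[
(1+o(1))\,|S_Y(\{y_*\})|\,N^{-d}\sum_z\omega((z+y_*)/N),
\]
and the Riemann sum tends to one. By Step 4, $\|b\|_{\ell_1}$ is negligible in comparison. This proves the weight bound in case (ii).

\emph{Step 6: from weights to errors.} Take $b_i:=\operatorname{sign}w_i$ and $q:=q_n$ in \eqref{eq:bumps}. Then
\[
P_ng_b=\sum_i|w_i|,\qquad|Pg_b|\lesssim t^d\to0,\qquad\|g_b\|_{F_p^s}\lesssim n^{s/d}t^{d/p-s}.
\]
Hence
\begin{equation}\label{eq:final}
e_n(P;F_p^s)\gtrsim n^{-s/d}\,t^{s-d/p}\sum_i|w_i| ,
\end{equation}
which is the assertion for $s\le\kappa+d/p$.

For larger $s$, use the classical bound $e_n(P;F_p^s)\gtrsim n^{-s/d}$, which holds for every rule \cite{Nov88}. It is obtained from $n$ disjoint nonnegative bumps of width $\asymp n^{-1/d}$ that avoid the points and lie in a cube where the density is bounded below.
\end{proof}

\paragraph{Proof of Remark \ref{rem:general}(b).}
Let $P$ be uniform on $\T^d$, let $a>1/d$, and fix an integer $m>\nu$. Use the pattern $S=\delta_0+t^{-\nu}D_m$. It has mass one and $\En_N(S)\lesssim1$, so \eqref{eq:cell} gives \eqref{eq:opt}. Moreover, $q_n\asymp n^{-a}$, $\sum_i|w_i|\asymp t^{-\nu}$, and $\sum_iw_i^2\asymp n^{-2c}$ with $1/2-c=(a-1/d)\nu$. The bound \eqref{eq:final} and the classical bound $n^{-s/d}$ now match parts (i) and (ii) of Theorem \ref{th:general}. The classical bound also covers $a=1/d$ and $c=1/2$. \qed

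\end{document}
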